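# A short proof of the convergence rates of Nesterov's accelerated composite gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Nesterov's accelerated method with line search for minimizing the sum of a convex function with Lipschitz continuous gradient and a closed convex function. We give a short self-contained proof of its rate $O(1/k^2)$, and of its linear rate when the second term is strongly convex with a known parameter. The method and the assumptions are unchanged, and the bounds are slightly better than the original ones. We use the same convexity inequalities as the original proof, but combine them directly. The line search test becomes the sign of one inner product, each iteration contributes one perfect square, and both rates follow from one scalar recursion.

**Keywords:** convex optimization, composite objective, accelerated methods, line search, rate of convergence.

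## 1 Introduction

**Motivation.** Consider the problem

$$\min_{x\in E}\ \big[\,\phi(x)=f(x)+\Psi(x)\,\big]. \tag{1.1}$$

Throughout the paper, $f$ is convex on $E$, and its gradient is Lipschitz continuous with constant $L_f$. The function $\Psi$ is proper, closed and convex, with convexity parameter $\mu_\Psi\ge 0$.

For this problem, Nesterov [11] introduced an accelerated method $\mathcal A(x_0,L_0,\mu)$. It starts from a guess $L_0\in(0,L_f]$, and its line search increases the current guess by a factor $\gamma_u>1$ when necessary. The main result of [11] is Theorem 6. It states that if $x^*$ solves (1.1), and $\mu=0$ or $\mu=\mu_\Psi$, then for all $k\geq 1$

$$\phi(x_k)-\phi(x^*)\ \le\ \frac{\gamma_uL_f\|x^*-x_0\|^2}{k^2}. \tag{1.2}$$

If $\mu=\mu_\Psi>0$, then also

$$\phi(x_k)-\phi(x^*)\ \le\ \frac{\gamma_uL_f}{2}\|x^*-x_0\|^2\left[1+\sqrt{\frac{\mu_\Psi}{2\gamma_uL_f}}\right]^{-2(k-1)}. \tag{1.3}$$

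Many related methods have since been analyzed by potential functions built from the squared distance to $x^*$ (e.g. [3, 5]). Some of these analyses include both line search and strong convexity [2, 7]. They do not prove the above theorem, because the method of [11] has different iterates: it accumulates $\Psi$ itself in its estimate functions, which are therefore not quadratic. For this method, the simplest earlier proof known to us is the original one.

Here we give a shorter proof. We compare the estimate functions only at points that the method has already computed. This removes the chain of auxiliary minimization problems from the analysis, and an iteration takes three lines. The gain is in the argument, and not in the list of inequalities on which it rests (see Section 4).

The estimate functions and the plan of the proof are due to Nesterov [11]. Tracking a monotone gap is an idea that appears in Monteiro and Svaiter [9], Florea and Vorobyov [7], and Diakonikolas and Orecchia [6]. Our gap is the one of [9], with composite models in place of affine ones. Bounds on the increments of $\sqrt{A_k}$, where $A_k$ are the scaling coefficients, are also classical [8, 9, 11].

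**Contents.** Section 2 treats one composite gradient step. In Section 3 we recall the method and prove the theorem. Section 4 is not needed for the proof. It shows that the leading constant in (1.2) is sharp, and compares our argument with earlier ones.

**Notation.** The space $E$ is finite-dimensional, with inner product $\langle\cdot,\cdot\rangle$ and the corresponding norm. In [11], the norm is generated by a positive definite operator $B:E\to E^*$. This is the same setting: take $\langle Bx,y\rangle$ as the inner product and identify $s\in E^*$ with $B^{-1}s$.

We use two textbook inequalities (see Section 2.1 in [10]). First, for $L\ge L_f$ and any $p,w,z\in E$,

$$f(w)+\langle\nabla f(w),z-w\rangle\ \le\ f(z)\ \le\ f(p)+\langle\nabla f(p),z-p\rangle+\tfrac L2\|z-p\|^2. \tag{1.4}$$

Second, let a proper closed function $\psi$ have convexity parameter $\sigma>0$, that is, let $\psi-\frac\sigma2\|\cdot\|^2$ be convex. Then $\psi$ has a unique minimizer $v$, and

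$$\psi(x)-\psi(v)\ \ge\ \tfrac\sigma2\|x-v\|^2,\qquad x\in E. \tag{1.5}$$

## 2 Composite gradient step

For $y\in E$ and $L>0$, define

$$\begin{aligned}
T&=\arg\min_{x\in E}\Big[\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2+\Psi(x)\Big],\\
d&=\nabla f(y)-\nabla f(T),\qquad g=L(y-T)-d.
\end{aligned} \tag{2.1}$$

The vector $g$ is denoted by $\phi'(T_L(y))$ in [11]. The model of $\phi$ at $T$ is

$$\ell_T(x)=f(T)+\langle\nabla f(T),x-T\rangle+\Psi(x).$$

The optimality condition for $T$ reads $g-\nabla f(T)=L(y-T)-\nabla f(y)\in\partial\Psi(T)$. Together with the convexity of $f$, it gives

$$\phi(T)+\langle g,x-T\rangle\ \le\ \ell_T(x)\ \le\ \phi(x),\qquad x\in E. \tag{2.2}$$

The line search accepts the step if

$$\langle g,y-T\rangle\ \ge\ \tfrac1L\|g\|^2. \tag{2.3}$$

**Lemma 1** *If $L\ge L_f$, then the step is accepted.*

**Proof:**
Since $L(y-T)=g+d$, the test is symmetric in $g$ and $d$:

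$$L\langle g,y-T\rangle-\|g\|^2\ =\ \langle g,d\rangle\ =\ L\langle d,y-T\rangle-\|d\|^2. \tag{2.4}$$

Nonnegativity of the right-hand side is the classical cocoercivity of $\nabla f$ [1]. To verify it, add the inequalities (1.4) for $(p,w,z)=(y,T,y-\frac1Ld)$ and $(p,w,z)=(T,y,T+\frac1Ld)$. The values of $f$ in the outer terms cancel, leaving $\frac1L\|d\|^2-\langle d,y-T\rangle\le0$. □

## 3 Accelerated scheme

The following is method (4.9) of [11]. Its parameters are

$$x_0\in\operatorname{dom}\Psi,\qquad 0<L_0\le L_f,\qquad 0\le\mu\le\mu_\Psi,\qquad \gamma_u>1,\qquad\gamma_d\ge1. \tag{3.1}$$

> **Method $\mathcal A(x_0,L_0,\mu)$**
>
> **Start:** $A_0=0$, $\ \psi_0(x)=\frac12\|x-x_0\|^2$.
>
> **Iteration $k\ge0$.** Let $v_k=\arg\min_x\psi_k(x)$ and $\sigma_k=1+\mu A_k$.
>
> **For** $L=L_k,\ \gamma_uL_k,\ \gamma_u^2L_k,\dots$, define $a>0$ and $y$ by
>
> $$\frac{a^2}{2\sigma_k}=\frac{A_k+a}{L},\qquad (A_k+a)\,y=A_kx_k+av_k, \tag{3.2}$$
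>
> and compute $T$ and $g$ by (2.1), **until** (2.3) holds.
>
> **Update**, using the accepted values:
>
> $$M_k=L,\quad L_{k+1}=M_k/\gamma_d,\quad x_{k+1}=T,\quad A_{k+1}=A_k+a,\quad\psi_{k+1}=\psi_k+a\,\ell_T.$$

By Lemma 1, the value $L$ is increased only when $L<L_f$. Since $L_0\le L_f$, every line search is finite and

$$M_k\ \le\ \bar L\ \stackrel{\rm def}{=}\ \gamma_uL_f,\qquad k\ge0. \tag{3.3}$$

The function $\psi_k$ is the sum of $\psi_0$, an affine function and $A_k\Psi$. Hence it has convexity parameter $\sigma_k$. All points $x_k$ and $v_k$ belong to $\operatorname{dom}\Psi$, so all function values in the next lemma are finite.

**Lemma 2** *The gap $\Delta_k=\psi_k(v_k)-A_k\phi(x_k)$ is nondecreasing in $k$.*

**Proof:**
Let $a,y,T,g$ be the values accepted at iteration $k$, and put $u=v_{k+1}-v_k$. By (3.2), we have $a(v_{k+1}-T)+A_k(x_k-T)=au+A_{k+1}(y-T)$. Therefore,

$$\begin{aligned}
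\Delta_{k+1}-\Delta_k\ &=\ [\psi_k(v_{k+1})-\psi_k(v_k)]+a\,[\ell_T(v_{k+1})-\phi(T)]+A_k[\phi(x_k)-\phi(T)]\\[2pt]
&\overset{(1.5),(2.2)}{\ge}\ \tfrac{\sigma_k}2\|u\|^2+a\langle g,u\rangle+A_{k+1}\langle g,y-T\rangle\\[2pt]
&\overset{(2.3),(3.2)}{\ge}\ \tfrac{\sigma_k}2\|u\|^2+a\langle g,u\rangle+\tfrac{a^2}{2\sigma_k}\|g\|^2\ =\ \tfrac1{2\sigma_k}\|\sigma_ku+ag\|^2.\qquad\square
\end{aligned}$$

Both rates now follow at once.

**Theorem 1** *Let $f$ and $\Psi$ be as in (1.1), and let the parameters satisfy (3.1). Put $q=\sqrt{\mu/(2\gamma_uL_f)}$. Then, for all $k\ge1$ and $x\in\operatorname{dom}\Psi$, the points generated by $\mathcal A(x_0,L_0,\mu)$ satisfy*

$$\phi(x_k)-\phi(x)\ \le\ \gamma_uL_f\|x-x_0\|^2\cdot\min\left\{\frac1{(k+1)^2},\ \frac1{4(1+q)^{2(k-1)}}\right\}. \tag{3.4}$$

*In particular, taking $x=x^*$ gives (1.2), and it gives (1.3) when $\mu=\mu_\Psi$.*

**Proof:**
Since $\Delta_k\ge\Delta_0=0$, we have

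$$A_k\phi(x_k)\ \le\ \psi_k(v_k)\ \le\ \psi_k(x)\ \overset{(2.2)}{\le}\ A_k\phi(x)+\tfrac12\|x-x_0\|^2.$$

Thus $\phi(x_k)-\phi(x)\le\bar L\|x-x_0\|^2/r_k^2$, where $r_k=\sqrt{2\bar LA_k}$. With $a=A_{k+1}-A_k$, we get

$$r_{k+1}-r_k\ =\ \frac{2\bar La}{r_{k+1}+r_k}\ \ge\ \frac{\bar La}{r_{k+1}}\ \overset{(3.2)}{=}\ \sqrt{\frac{\bar L\sigma_k}{M_k}}\ \overset{(3.3)}{\ge}\ \sqrt{1+q^2r_k^2}\ \ge\ \max\{1,\,qr_k\}. \tag{3.5}$$

Finally, $A_1=2/M_0$ by (3.2), so $r_1\ge2$. Hence $r_k\ge k+1$ and $r_k\ge2(1+q)^{k-1}$. □

## 4 Discussion

**1. Sharpness.** The factor $\gamma_uL_f$ in (1.2) cannot be replaced by $c\,\gamma_uL_f$ with a constant $c<1$ valid for all parameters (3.1). To see this, we take a linear function on a half-line, which is a familiar worst case [12], and add a second coordinate that makes the line search overshoot.

Let $E=\mathbb R^2$ and $f(x)=x^{(1)}+\frac{L_f}2(x^{(2)})^2$. Let $\Psi$ be the indicator function of $\{x:\ x^{(1)}\ge-R\}$ with $R>0$, so that $x^*=(-R,0)$. Choose

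$$x_0=(0,1),\qquad\mu=0,\qquad\gamma_d=1,\qquad L_f/\gamma_u\le L_0<L_f.$$

At the first trial, $y=x_0$, and the right-hand side of (2.4) equals $L_f^3(L_0-L_f)/L_0^2<0$. So this trial is rejected, and by Lemma 1 we have $M_k=M\stackrel{\rm def}{=}\gamma_uL_0$ for all $k$. In particular, the coefficients $A_k$ do not depend on $R$.

Fix $N\geq 1$ and take $R=A_N$. For $k\le N$ we have $v_k^{(1)}=-A_k$ and $x_k^{(1)}=-\frac12A_k$. The second equality follows by induction, since at iteration $k<N$

$$y^{(1)}-\frac1M\ \overset{(3.2)}{=}\ -\frac{\frac12A_k^2+aA_k+\frac12a^2}{A_{k+1}}\ =\ -\tfrac12A_{k+1}\ \ge\ -R.$$

Therefore,

$$\frac{\phi(x_N)-\phi(x^*)}{\|x^*-x_0\|^2}\ \ge\ \frac{A_N}{2(A_N^2+1)}. \tag{4.1}$$

By (3.2) and (3.5), $1-A_k/A_{k+1}=\sqrt{2/(MA_{k+1})}\to0$. It follows that

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ =\ \frac{\sqrt{2/M}}{1+\sqrt{A_k/A_{k+1}}}\ \to\ \frac1{\sqrt{2M}}.$$

Hence $A_N\sim N^2/(2M)$, and the right-hand side of (4.1) is asymptotic to $\gamma_uL_0/N^2$. Since $L_0$ can be arbitrarily close to $L_f$, the claim follows. We make no such claim for the linear rate.

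**2. Comparison with earlier proofs.** The proof in [11] has three parts, and each of them becomes shorter.

- Lemma 4 of [11] equates the two outer terms of (2.4) by expanding a squared norm. Here both are seen to equal $\langle g,d\rangle$.
- Lemma 6 of [11] carries two relations through an induction and transforms a minimization problem in five stages. Our Lemma 2 needs neither an induction hypothesis nor a minimization.
- Lemma 7 of [11] estimates $A_k$ separately for the two rates. Here both come from the single line (3.5). Our better constants are due only to the starting value $A_1=2/M_0$.

For a related method with line search and strong convexity, the potential function proof in [2] sums seven inequalities and discards three squares per iteration, although it also covers inexact proximal steps. The proof in [7] needs explicit recursions for the curvature and the minimizer of its estimate functions.

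Our proof uses one square and five inequalities per iteration: (1.5), (2.3), and (2.2) at the points $v_{k+1}$, $x_k$ and $x$. Counts of this kind are proposed in [4] as a measure of simplicity. By this measure alone, our proof ties with that of [11], which reduces to the same inequalities once its minimizations are unwound. We have not found a proof with fewer of them. Our simplification is in the amount of computation needed to pass from these inequalities to the theorem.
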